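# A Generalization Bound for Arbitrary Labelings of a Sample, with an Application to Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an arbitrary procedure inspects a sample of unlabeled points and proposes labelings of them. The main result of this paper is that, given a second unlabeled sample, each proposed labeling can be replaced by a randomized classifier whose expected error rate matches the empirical error rate of the labeling. The accuracy is, up to a constant factor, that of the classical bound for classifiers fixed in advance. The replacement uses no labels, and the procedure need not be stable, sparse or symmetric. Some additional points are shown to be necessary. The result is applied to support vector machines whose kernel is learned from the training points.

**Keywords:** generalization ability, data-dependent hypothesis sets, out-of-sample extension, unlabeled data, support vector machines

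## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i=1,2,\ldots$ be iid, with $X_i$ in a measurable space $\mathcal X$ and $Y_i$ in the Euclidean unit ball $B$ of $\mathbb R^D$. Predictions come from a finite set $\mathcal A\subset B$, and predicting $a$ when the label is $y$ costs

$$\Delta(a,y)=1-a\cdot y .$$

*Classification* is the case in which $\mathcal A$ is the standard basis and $Y_i\in\mathcal A$. Then $\Delta$ is the indicator of an error.

A classifier is a measurable map $f:\mathcal X\to\operatorname{conv}\mathcal A$, read as a random prediction with mean $f(x)$. A *labeling* of the training sample is a vector $t\in\mathcal A^l$. The expected error rate of a classifier and the empirical error rate of a labeling are

$$R(f)=\mathbf E\,\Delta(f(X),Y),\qquad R_{\rm emp}(t)=\frac1l\sum_{i=1}^l\Delta(t_i,Y_i),$$

where the expectation is over a fresh pair $(X,Y)$.

Many algorithms first use $X_1,\ldots,X_l$ to form a set $\tilde L$ of classifiers, and then use the labels to choose among them. Such algorithms are among the Restricted Empirical Risk Minimization (RERM) rules of Gat (2001). It is tempting to insert the size or the VC dimension of the observed set $\tilde L$ into the bounds of Vapnik (1998). This is invalid even for a set of one element: consider the classifier that predicts one class on the training points and the other class everywhere else.

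Gat obtained a valid bound by counting the union of the sets $\tilde L$ over all halves of a double sample. He also observed that the empirical error rate depends only on the labeling, so one is free to choose the classifier that *represents* it. For labelings with a large margin, the perceptron algorithm supplies representatives whose union is small.

This paper shows that good representatives exist for every way of forming $\tilde L$ from the unlabeled points. Two definitions are needed.

**Definition 1.** A *structure* is a measurable function $k:\mathcal X^l\times\mathcal A^l\to\{0,1,\ldots,\infty\}$ such that $\sum_t e^{-k(x,t)}\le1$ for every $x\in\mathcal X^l$. Write $k(t)$ for $k((X_1,\ldots,X_l),t)$.

For example, a nonempty set of labelings $T(x)$ gives the structure that equals $\lceil\log|T(x)|\rceil$ on $T(x)$ and $\infty$ elsewhere. No relation is assumed between the values of $k$ on different samples.

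**Definition 2.** A *representative rule with $m$ spare points* assigns a classifier $f_t$ to each labeling $t$, in such a way that $f_t(x)$ is a measurable function of $t$, $x$ and $X_1,\ldots,X_{l+m}$ alone.

## 2. The main result

**Theorem 1.** *For every structure $k$ and every $1\le m\le l$ there is a representative rule with $m$ spare points that has the following property. For every distribution of $(X,Y)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|R(f_t)-R_{\rm emp}(t)|\le14\sqrt{\frac{k(t)+\log(2/\delta)}{m}}\qquad\text{for all }t\in\mathcal A^l .$$

The bound does not depend on $D$ or on $|\mathcal A|$. For $m=l$ its order is the best possible. Indeed, when the labels are independent fair coins every classifier has expected error rate $1/2$, and a fixed set of labelings already attains this order.

Two standard facts are used in the proof. The first is the minimax theorem (Sion, 1958): the minimum and maximum of a continuous convex-concave function over compact convex sets may be exchanged. The second is the variational formula

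$$\log\mathbf E_\nu e^{Q}=\max_\rho\,[\mathbf E_\rho Q-K(\rho)].\tag{1}$$

Here $\nu$ is a distribution on a finite set, $\rho$ ranges over the distributions on its support, and $K(\rho)$ is the relative entropy of $\rho$ with respect to $\nu$.

The first lemma is a form of the contraction principle (Ledoux & Talagrand, 1991; Maurer, 2016).

**Lemma 1.** *Let $b$ and $w_1,\ldots,w_n$ be bounded functions on a common set, with values in $\mathbb R$ and in $\mathbb R^p$ respectively. Let $h_j:\mathbb R^p\to\mathbb R$ be $c$-Lipschitz with $h_j(0)=0$. Let the $\sigma_j$ and the coordinates of the vectors $\xi_j\in\mathbb R^p$ be independent uniform signs. Then, for every convex nondecreasing $G$,*

$$\mathbf E\,G\Big(\sup\Big[b+\sum_j\sigma_jh_j(w_j)\Big]\Big)\le\mathbf E\,G\Big(\sup\Big[b+\sqrt2\,c\sum_j\xi_j\cdot w_j\Big]\Big).$$

**Proof:** The terms can be replaced one at a time, with the others absorbed into $b$, so take $n=1$. Put $A_\pm=\sup[b\pm h(w)]$ and $U(\xi)=\sup[b+\sqrt2c\,\xi\cdot w]$. Let $U_+$ and $U_-$ be the larger and the smaller of $U(\xi)$ and $U(-\xi)$. For any two values $(b,w)$ and $(b',w')$ of the functions,

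$$U_+\ge b+\sqrt2c\,|\xi\cdot w|,\qquad U_++U_-\ge b+b'+\sqrt2c\,|\xi\cdot(w-w')|.$$

Khintchine's inequality $\sqrt2\,\mathbf E|\xi\cdot u|\ge|u|$ (Szarek, 1976) therefore gives

$$\mathbf EU_+\ge\max(A_+,A_-),\qquad \mathbf EU_++\mathbf EU_-\ge A_++A_- .$$

By convexity, monotonicity and Jensen's inequality, in that order,

$$G(A_+)+G(A_-)\le G(\mathbf EU_+)+G(A_++A_--\mathbf EU_+)\le G(\mathbf EU_+)+G(\mathbf EU_-)\le2\,\mathbf E\,G(U).\qquad\square$$

The second lemma solves the problem on a finite set. Let $1\le n\le l$ and $N=l+n$. Let $S=(s_1,\ldots,s_l)$ be a uniformly random sequence of distinct indices in $\{1,\ldots,N\}$, and let $V$ be the set of the remaining $n$ indices. An *array* $F$ specifies a point $F(S,t,v)\in\operatorname{conv}\mathcal A$ for every $S$, every labeling $t$ and every $v\in V$. For $y\in B^N$ put

$$e_S=\frac1l\sum_{i=1}^l\Delta(t_i,y_{s_i}),\qquad e_V=\frac1n\sum_{v\in V}\Delta(F(S,t,v),y_v).$$

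**Lemma 2.** *Let $\pi(S,t)\ge0$ satisfy $\sum_t\pi(S,t)\le1$ for every $S$. There is an array such that, for all $y\in B^N$ and all real $\lambda$,*

$$\mathbf E_S\sum_t\pi(S,t)\exp\big(\lambda(e_V-e_S)-4\lambda^2/n\big)\le1.\tag{2}$$

**Proof:** The arrays form a compact convex set, and the left side of (2) is convex and continuous on it. By compactness it suffices to satisfy (2) for a finite set of pairs $(\lambda,y)$. By the minimax theorem it then suffices, given a distribution $\nu$ on that set, to satisfy the $\nu$-average of (2).

Let $Q$ be the exponent in (2). For each $(S,t)$ choose $f=F(S,t,\cdot)$ to minimize $\mathbf E_\nu e^Q$. Since $Q$ is affine in $f$, formula (1) and the minimax theorem give

$$\min_f\log\mathbf E_\nu e^Q=\max_\rho\min_f\,[\mathbf E_\rho Q-K(\rho)].\tag{3}$$

Put

$$u_i=\mathbf E_\rho[\lambda y_i],\qquad b(\rho)=-\tfrac4n\mathbf E_\rho\lambda^2-K(\rho),\qquad H(u)=\max_{a\in\mathcal A}a\cdot u .$$

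The bracket in (3) equals

$$\frac1l\sum_it_i\cdot u_{s_i}-\frac1n\sum_{v\in V}f_v\cdot u_v+b(\rho).$$

The best choice of $f_v$ makes $f_v\cdot u_v=H(u_v)$, while $t_i\cdot u_{s_i}\le H(u_{s_i})$ whatever $t$ is. Hence (3) is at most

$$\Phi(S)=\max_\rho\Big[\frac1l\sum_{s\in S}H(u_s)-\frac1n\sum_{v\in V}H(u_v)+b(\rho)\Big].$$

The labeling has now disappeared, and it remains to prove that $\mathbf E\,e^{\Phi(S)}\le1$.

Draw $s'_1,\ldots,s'_n$ from $S$ without replacement, and let $v_1,\ldots,v_n$ be a random ordering of $V$. Let $I$ be the set of these $2n$ indices. By Jensen's inequality, $\mathbf Ee^{\Phi}$ can only increase when the two averages in $\Phi$ are replaced by

$$\frac1n\sum_{j=1}^n\big(H(u_{s'_j})-H(u_{v_j})\big).$$

The joint law of the $2n$ indices is unchanged by exchanging $s'_j$ with $v_j$. So the $j$th summand may be multiplied by an independent uniform sign $\sigma_j$.

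Now fix the indices. The function $(u,u')\mapsto(H(u)-H(u'))/n$ vanishes at the origin and is $\sqrt2/n$-Lipschitz. Lemma 1 with $G=\exp$ bounds the expectation over the signs by

$$\mathbf E_\xi\exp\max_\rho\Big[\frac2n\sum_{i\in I}\xi_i\cdot u_i+b(\rho)\Big]
=\mathbf E_\nu\mathbf E_\xi\exp\Big(\frac{2\lambda}n\sum_{i\in I}\xi_i\cdot y_i-\frac{4\lambda^2}n\Big)\le1 .$$

The equality is (1). The last inequality follows from $\mathbf Ee^{\xi\cdot u}\le e^{|u|^2/2}$ and $\sum_{i\in I}|y_i|^2\le2n$. $\square$

**Proof of Theorem 1:** Given $x=(x_1,\ldots,x_N)$, apply Lemma 2 with

$$\pi(S,t)=\exp\big(-k((x_{s_1},\ldots,x_{s_l}),t)\big).$$

Let $F^x$ be the unique array of least Euclidean norm that satisfies (2). It is measurable in $x$, because $\pi$ takes only countably many values. By uniqueness, permuting the points permutes the array in the same way. Put

$$g_n(x_1,\ldots,x_N;t)=F^x((1,\ldots,l),t,N).$$

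This function has two symmetry properties. It is symmetric in $x_{l+1},\ldots,x_{N-1}$. Also, for $v>l$, exchanging $x_v$ with $x_N$ turns its value into $F^x((1,\ldots,l),t,v)$.

Let $J=\{n:m/2<n\le m\}$ and $q=|J|=\lceil m/2\rceil$. The representative of $t$ is

$$f_t(x)=\frac1q\sum_{n\in J}g_n(X_1,\ldots,X_{l+n-1},x;t).\tag{4}$$

The labels of the spare points enter only the analysis. For fixed $t$ let

$$\ell_n=\Delta\big(g_n(X_1,\ldots,X_{l+n};t),Y_{l+n}\big),\qquad R_n=\mathbf E[\ell_n\mid Z_1,\ldots,Z_{l+n-1}].$$

Let $e_n$ be the value of $e_V$ for the data $Z_1,\ldots,Z_{l+n}$ and $S=(1,\ldots,l)$. Denote averages over $n\in J$ by bars. Then $\bar R=R(f_t)$, and

$$R(f_t)-R_{\rm emp}(t)=(\bar R-\bar\ell)+(\bar\ell-\bar e)+(\bar e-R_{\rm emp}(t)).\tag{5}$$

For a random variable $W(t)$ write $\mathbf E^*W=\mathbf E\sum_te^{-k(t)}W(t)$. This is integration against a measure of mass at most one. Say that $W$ has *scale* $s$ if $\mathbf E^*e^{\lambda W}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

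The first term of (5) is an average of $q$ martingale differences, each confined conditionally to an interval of length 2. Apply Hoeffding's lemma given $Z_1,\ldots,Z_l$, which determine $k(t)$. It shows that this term has scale $q^{-1/2}\le\sqrt{2/m}$.

For the second term, let $\mathcal G_n$ be the $\sigma$-field of events that are invariant under permutations of $Z_{l+1},\ldots,Z_{l+n}$. These fields decrease with $n$, and the training sample is measurable with respect to all of them. By the two symmetry properties, $\ell_n$ is $\mathcal G_{n-1}$-measurable and $\mathbf E[\ell_n\mid\mathcal G_n]=e_n$. Thus the $\ell_n-e_n$ are martingale differences in reverse order, and the second term also has scale $\sqrt{2/m}$.

For the third term, exchangeability of $Z_1,\ldots,Z_{l+n}$ allows $(1,\ldots,l)$ to be replaced by a random $S$. Inequality (2) then gives

$$\mathbf E^*e^{\lambda(e_n-R_{\rm emp})}\le e^{4\lambda^2/n}\le e^{8\lambda^2/m}.$$

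By convexity of the exponential, the third term has scale $4/\sqrt m$.

Scales add, by Hölder's inequality. So $W=R(f_t)-R_{\rm emp}(t)$ has scale $s=7/\sqrt m$. If $\gamma$ is an independent standard normal variable, then

$$\mathbf E^*e^{W^2/4s^2}=\mathbf E_\gamma\mathbf E^*e^{\gamma W/(\sqrt2s)}\le\mathbf E_\gamma e^{\gamma^2/4}=\sqrt2 .$$

By Markov's inequality, with probability at least $1-\delta$ every $t$ satisfies $W^2/4s^2\le k(t)+\log(2/\delta)$. $\square$

The passage from Lemma 2 to Theorem 1 follows the forward and reverse martingale argument of Aden-Ali et al. (2023); see also Dughmi et al. (2024). The use of duality to replace a sparse object by a bounded one comes from the dense model theorem (Reingold et al., 2008; Gowers, 2010). Blanc and Valiant (2025) make a related comparison between modifications of a sample and modifications of a distribution. Contraction was applied to averages with small relative entropy by Kakade et al. (2008). The new step is Lemma 2.

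Earlier bounds for data-dependent sets keep the given classifiers, and so must restrict the way the set varies with the sample. Gat (2001) and Cannon et al. (2002) need a small union over subsamples. Shawe-Taylor et al. (1998) and Herbrich and Williamson (2002) need a smoothness condition on a luckiness function. Foster et al. (2019) need stability or a small union. Transductive bounds (Blum & Langford, 2003; Derbeko et al., 2004) start from a prior on labelings of the training and test points together. In Theorem 1 only labelings of $l$ points are given.

The theorem has the following consequence for RERM rules:

**Corollary 1.** *Let $T(X_1,\ldots,X_l)$ be any nonempty set of labelings, depending measurably on the unlabeled sample, and let $t\in T$ be chosen in any way from the labeled sample. With $l$ spare points there are representatives for which, if $|T|\le c$ always,*

$$\mathbf P\big(|R(f_t)-R_{\rm emp}(t)|>\epsilon\big)\le2e\,c\exp(-l\epsilon^2/196).$$

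This has the form of Gat's Corollary 1, with the union over the $\binom{2l}{l}$ half-samples replaced by a single set. In binary classification, if the observed $T$ has VC dimension $d\ge1$, then Sauer's lemma gives $k(t)\le d\log(el/d)+1$. The classical VC bound therefore holds, up to a constant, with the observed VC dimension.

The classifier $f_t$ need not reproduce $t$ on the training points. When $X$ has a continuous distribution it can be redefined there to do so, without changing $R(f_t)$.

**Example (clustering).** Let any algorithm divide the sample into $D$ clusters. Give its output $t$ the value $k(t)=0$, and take $m=l$. The representative $f=(f_1,\ldots,f_D)$ is a soft clustering of all of $\mathcal X$.

Let $\varphi$ range over $M$ fixed functions with values in $[-1,1]$, and apply the theorem with $Y$ equal to $\varphi(X)$ times the $j$th basis vector. With probability at least $1-\delta$, for all $\varphi$ and $j$,

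$$\Big|\frac1l\sum_{i\in\text{cluster }j}\varphi(X_i)-\mathbf E\,f_j(X)\varphi(X)\Big|\le14\sqrt{\frac{\log(2DM/\delta)}{l}} .$$

The functions $\varphi$ may be the very features that were used to form the clusters, and $f$ is built without knowing which functions will be examined. Out-of-sample extensions are usually designed for particular methods (Bengio et al., 2003). This one exists for every method.

## 3. Small error rates and the number of spare points

In classification, a different choice of representatives gives a better bound when the empirical error rate is small.

**Theorem 2.** *In classification, for every structure $k$, every $1\le m\le l$ and every $\eta\in(0,1]$, there is a representative rule with $m$ spare points that has the following property. For every distribution and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(f_t)\le(1+2\eta)R_{\rm emp}(t)+450\,\frac{k(t)+\log(3/\delta)}{\eta m}\qquad\text{for all }t .$$

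**Proof:** Put $\beta=\eta/72$. The first step is to find an array such that, for all $y\in\mathcal A^N$,

$$\mathbf E_S\sum_t\pi(S,t)\exp\big(\beta n(e_V-(1+\eta)e_S)\big)\le1.\tag{6}$$

Follow the proof of Lemma 2, with $\nu$ a distribution on $\mathcal A^N$. Put $p_i=\mathbf E_\rho y_i$. The least error probability at index $i$ under $\rho$ is $\phi_i=1-H(p_i)$. Write

$$\phi_v-(1+\eta)\phi_s=(1+\tfrac\eta2)(\phi_v-\phi_s)-\tfrac\eta2(\phi_v+\phi_s).$$

After pairing the indices and inserting signs, it suffices to show that $\mathbf E_\sigma e^{\Phi'}\le1$, where

$$\Phi'=\max_\rho\Big[\beta(1+\tfrac\eta2)\sum_j\sigma_j(\phi_{v_j}-\phi_{s'_j})-\frac{\beta\eta}2\sum_{i\in I}\phi_i-K(\rho)\Big].$$

Let $d(y,y')$ be the number of $i\in I$ with $y_i\ne y'_i$. If $y$ and $y'$ are drawn independently from $\rho$, then

$$\mathbf E\,d(y,y')=\sum_{i\in I}(1-|p_i|^2)\le\sum_{i\in I}\big(1-H(p_i)^2\big)\le2\sum_{i\in I}\phi_i .\tag{7}$$

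For fixed $y'$ define

$$\Psi(y')=\max_\rho\Big[\beta(2+\eta)\sum_j\sigma_j(\phi_{v_j}-\phi_{s'_j})-\frac{\beta\eta}2\,\mathbf E_{y\sim\rho}\,d(y,y')-K(\rho)\Big].$$

By (7) and (1),

$$\Phi'\le\tfrac12\max_\rho\big[\mathbf E_{y'\sim\rho}\Psi(y')-K(\rho)\big]=\tfrac12\log\mathbf E_{y'\sim\nu}\,e^{\Psi(y')}.$$

So, by Jensen's inequality, it is enough that $\mathbf E_\sigma e^{\Psi(y')}\le1$ for each $y'$.

Now $\phi_i$ is a 1-Lipschitz function of $p_i-y'_i$ that vanishes at the origin. Lemma 1 with $c=3\sqrt2\beta$, followed by (1), gives

$$\mathbf E_\sigma e^{\Psi(y')}\le\mathbf E_\nu\mathbf E_\xi\exp\Big(6\beta\sum_{i\in I}\xi_i\cdot(y_i-y'_i)-\frac{\beta\eta}2d(y,y')\Big)\le\mathbf E_\nu\, e^{(36\beta^2-\beta\eta/2)d(y,y')}=1 .$$

This proves (6).

Define $f_t$ by (4), using the arrays of least norm that satisfy (6). Each of the variables

$$W_1=(1-\beta)\bar R-\bar\ell,\qquad W_2=\bar\ell-(1+\beta)\bar e,\qquad W_3=\bar e-(1+\eta)R_{\rm emp}$$

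satisfies $\mathbf E^*e^{\beta qW_i}\le1$. For $W_3$ this follows from (6) and Jensen's inequality, since $q\le n$ for $n\in J$. For $W_1$ and $W_2$, condition successively along the two filtrations used for Theorem 1, and use

$$e^{-\beta\ell}\le1-\beta(1-\beta)\ell,\qquad e^{\beta\ell}\le1+\beta(1+\beta)\ell\qquad(0\le\ell\le1).$$

Hence, with probability at least $1-\delta$, we have $\beta qW_i\le k(t)+\log(3/\delta)$ for all $t$ and $i$. On this event

$$(1-\beta)R(f_t)\le(1+\beta)(1+\eta)R_{\rm emp}(t)+(3+\beta)\frac{k(t)+\log(3/\delta)}{\beta q}.$$

Substituting $\beta=\eta/72$ and $q\ge m/2$ gives the claim. $\square$

The spare points cannot be dispensed with. This remains so when only one labeling is proposed and the classifier is allowed to use the labels.

**Theorem 3.** *Let $l\ge1$, $m\ge0$ and $0<\delta\le(96l)^{-2}$. There are a finite set $\mathcal X$ and a binary labeling $t=t(X_1,\ldots,X_l)$ with the following property. For every rule that produces a classifier $f$ from $Z_1,\ldots,Z_{l+m}$, some distribution satisfies*

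$$\mathbf P\Big(R_{\rm emp}(t)=0\ \text{ and }\ R(f)\ge\min\Big\{\frac18,\frac{\log(1/\delta)}{12m}\Big\}\Big)>\delta .$$

*For $m=0$ the minimum is $1/8$.*

**Proof:** Put

$$p=\min\Big\{\frac12,\frac{\log(1/\delta)}{3m}\Big\},\qquad a=(1-p)^l,\qquad M=\max\Big\{1,\Big\lfloor\frac1{4la}\Big\rfloor\Big\},$$

and let $r>l$ be prime. The construction uses the secret sharing scheme of Shamir (1979).

A distribution is specified by secrets $(u_j,w_j)\in\{0,1\}\times\mathbb F_r$, $j=1,\ldots,M$. The point $X$ has $M$ independent coordinates. Coordinate $j$ is blank with probability $1-p$. Otherwise it equals $(\alpha,u_j+\alpha w_j)$, with $\alpha$ uniform among the nonzero elements of $\mathbb F_r$. The class of $X$ is the parity of the sum of the $u_j$ over its nonblank coordinates.

The labeling $t$ computes these parities. It recovers $u_j$ whenever the training sample shows two different values of $\alpha$ in coordinate $j$, and otherwise it uses $0$.

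Call a coordinate *stuck* if the training sample shows exactly one value of $\alpha$ there. If no coordinate is stuck, then $R_{\rm emp}(t)=0$. A given coordinate is stuck with probability

$$(r-1)\Big[\Big(1-p+\frac p{r-1}\Big)^l-a\Big]\le(r-1)\,a\,\big(e^{l/(r-1)}-1\big)\le2la .$$

Call a coordinate *missed* if it is blank in all $l+m$ points. This has probability $a(1-p)^m$.

Let $E$ be the event that exactly one coordinate is missed and none is stuck. Since $Ma\ge1/(8l)$ and $3la(M-1)\le3/4$,

$$\mathbf P(E)\ge Ma(1-p)^m\big(1-3la(M-1)\big)\ge\frac{4^{-pm}}{32l}.$$

Draw the secrets uniformly. Condition on data in $E$, with missed coordinate $j$, and on the secrets of the other coordinates. The pair $(u_j,w_j)$ is still uniform, and a single value $(\alpha,u_j+\alpha w_j)$ is independent of $u_j$. Therefore the error rate of $f$ among points whose $j$th coordinate is nonblank has mean $1/2$. It is at least $1/4$ with probability at least $1/3$, and in that case $R(f)\ge p/4$.

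Averaged over the secrets, the event in the theorem thus has probability at least $4^{-pm}/(96l)$. This exceeds $\delta$, because $4^{-pm}>\sqrt\delta$ and $1/(96l)\ge\sqrt\delta$. Some choice of secrets attains the average. $\square$

In this range of $\delta$, the term $\log(1/\delta)/m$ in Theorem 2 is therefore of the right order for every $m\le l$.

## 4. The support-vector setup

Let the two classes be written as $\pm1$. Suppose that a measurable procedure turns $X_1,\ldots,X_l$ into vectors $\psi_1,\ldots,\psi_l$ in the unit ball of a Euclidean space. It might whiten the data, embed a neighborhood graph, or train a network on the unlabeled points. It need not define a feature vector for any other point.

A labeling $t$ has margin $h>0$ if there are $a$ and $b$, with $|a|=1$ and $|b|\le1$, such that

$$t_i(a\cdot\psi_i+b)\ge h\qquad\text{for all }i .$$

Run the perceptron algorithm on the vectors $(\psi_i,1)$ with the labels $t_i$. It stops after $r(t)$ corrections, where $1\le r(t)\le4/h^2$ (Novikoff, 1962). The indices and signs of the corrections determine $t$, so at most $(2l)^r$ labelings have $r(t)=r$. It follows that

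$$k(t)=r(t)\lceil\log4l\rceil,$$

with $k=\infty$ on the labelings that have no positive margin, is a structure.

Apply Theorem 1 with $m=l$. With probability at least $1-\delta$, for every $h$ and every labeling $t$ with margin $h$,

$$|R(f_t)-R_{\rm emp}(t)|\le14\sqrt{\frac1l\Big(\frac{4\lceil\log4l\rceil}{h^2}+\log\frac2\delta\Big)}.\tag{8}$$

Up to a constant, this is the bound that Gat (2001) proves for a kernel fixed in advance. Here the kernel may depend on the training points in any way. The perceptron serves only to count the labelings, and the predictions are made by $f_t$.

## 5. Computing a representative

The arrays of Lemma 2 are exponentially large. For a single binary labeling $t=t(X_1,\ldots,X_l)\in\{-1,+1\}^l$, the algorithm below attains the same rate in mean square, in polynomial time. Take $m=l$, and let $\|\cdot\|$ denote the spectral norm. To classify a point $x$:

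- **Initialization:** Draw $n$ uniformly from $J$. Set $N=l+n$ and form the list $X_1,\ldots,X_{N-1},x$.
- **Resampling:** Set $S_1=(1,\ldots,l)$. Draw $S_2,\ldots,S_N$ independently, each a uniform sequence of $l$ distinct indices. Run the labeling procedure on each of these subsamples.
- **Completion:** In row $r$ of an $N\times N$ matrix $W$, enter the $r$th labeling, divided by $l$, in the columns $S_r$. Fill the other entries with numbers in $[-1/n,1/n]$ so as to minimize $\|W\|$ to within $l^{-1/2}$. Shuffle the rows and columns at random before calling the solver, and undo the shuffle afterwards.
- **Prediction:** Predict $+1$ with probability $(1-nW_{1N})/2$, and $-1$ otherwise.

The algorithm makes at most $2l$ calls to the labeling procedure and solves one semidefinite program.

**Theorem 4.** *There is an absolute constant $C$ such that, for every labeling procedure and every distribution, the resulting classifier satisfies*

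$$\mathbf E\,(R(f)-R_{\rm emp}(t))^2\le C/l .$$

**Proof:** Let $g_n$ be the prediction for a given $n$, averaged over the randomness of the algorithm. The shuffle gives it the two symmetry properties used for Theorem 1. So (5) holds, and its first two terms have mean square $O(1/l)$.

For the third term, take $x=X_N$ and let $Y\in\{-1,+1\}^N$ be the vector of labels. Then $e_n-R_{\rm emp}$ is the average of $(WY)_1/2$ over the randomness of the algorithm. By exchangeability $S_1$ may be taken to be uniform as well, and the rows are then exchangeable given the data. Hence

$$4\,\mathbf E(e_n-R_{\rm emp})^2\le\mathbf E(WY)_1^2=\frac1N\mathbf E|WY|^2\le\mathbf E\|W\|^2 .$$

Let $\omega$ be the least norm of a completion, so that $\|W\|\le\omega+l^{-1/2}$. The spectral norm is dual to the trace norm $\|\cdot\|_*$. By the minimax theorem,

$$\omega\le\max_{\|A\|_*\le1}\sum_{r=1}^N\Big[\frac1l\sum_{i\in S_r}|A_{ri}|-\frac1n\sum_{i\notin S_r}|A_{ri}|\Big].$$

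Pair the indices in each row as in Lemma 2, and apply Lemma 1 with $G(u)=\max(u,0)^2$. This gives

$$\mathbf E\,\omega^2\le\frac4{n^2}\,\mathbf E\|\Xi\|^2,$$

where $\Xi$ has independent signs in the paired positions and zeros elsewhere.

By Jensen's inequality, replacing the zeros by further independent signs can only increase $\mathbf E\|\Xi\|^2$. For an $N\times N$ matrix of independent signs this expectation is $O(N)$ (Vershynin, 2018, Theorem 4.4.5). Since $n>l/2$ and $N\le2l$, it follows that $\mathbf E\,\omega^2=O(1/l)$. $\square$

The estimate of $\omega$ is the dual form of a Rademacher bound for matrices of small trace norm (Srebro & Shraibman, 2005).

Two questions are left open. One is whether the exponential tails of Theorem 1 can be attained in polynomial time. The other is whether the two-sided rate $l^{-1/2}$ can be attained with $o(l)$ spare points.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.

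Bengio, Y., Paiement, J.-F., Vincent, P., Delalleau, O., Le Roux, N., & Ouimet, M. (2003). Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. In *NIPS 2003*.

Blanc, G. & Valiant, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. In *STOC 2025*.

Blum, A. & Langford, J. (2003). PAC-MDL bounds. In *COLT 2003*.

Cannon, A., Ettinger, J. M., Hush, D., & Scovel, C. (2002). Machine learning with data dependent hypothesis classes. *Journal of Machine Learning Research, 2*, 335–358.

Derbeko, P., El-Yaniv, R., & Meir, R. (2004). Explicit learning curves for transduction and application to clustering and compression algorithms. *Journal of Artificial Intelligence Research, 22*, 117–142.

Dughmi, S., Kalayci, Y. H., & York, G. (2024). Is transductive learning equivalent to PAC learning? arXiv:2405.05190.

Foster, D. J., Greenberg, S., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2019). Hypothesis set stability and generalization. In *NeurIPS 2019*.

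Gat, Y. (2001). A learning generalization bound with an application to sparse-representation classifiers. *Machine Learning, 42*, 233–239.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society, 42*, 573–606.

Herbrich, R. & Williamson, R. C. (2002). Algorithmic luckiness. *Journal of Machine Learning Research, 3*, 175–212.

Kakade, S. M., Sridharan, K., & Tewari, A. (2008). On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS 2008*.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *ALT 2016*.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Reingold, O., Trevisan, L., Tulsiani, M., & Vadhan, S. (2008). Dense subsets of pseudorandom sets. In *FOCS 2008*.

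Shamir, A. (1979). How to share a secret. *Communications of the ACM, 22*, 612–613.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., & Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory, 44*, 1926–1940.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics, 8*, 171–176.

Srebro, N. & Shraibman, A. (2005). Rank, trace-norm and max-norm. In *COLT 2005*.

Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica, 58*, 197–208.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
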